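# Stable Throughput in a Cognitive Wireless Network with Interacting Secondary Queues

Claude

*Autonomous unpublished manuscript*

**Abstract—We consider a primary link that shares its channel with $N$ random-access secondary links under sensing errors. Every node has its own queue with independent Bernoulli arrivals, and Rayleigh fading and sensing are independent over slots. The $N+1$ queues interact in a non-monotone way, so the usual dominant-system argument does not apply. We determine the maximum stable throughput of the primary for every $N$ and every geometry, where stability means tightness of its queue length. It equals the throughput $\mu_P^*$ of a primary that transmits in every slot while the secondary queues remain bursty. For almost every vector of secondary arrival rates, the primary is stable if and only if its arrival rate is below $\mu_P^*$, and its backlog then has an exponential tail. For the remaining vectors, the same criterion holds apart from at most $2^N$ primary arrival rates. These results allow unstable secondary queues and arbitrary, even adversarial, secondary transmissions in the primary's idle slots. For almost every rate vector we also give computable upper and lower bounds that converge to $\mu_P^*$. For symmetric channels with arbitrary arrival rates, we characterize the stability of all $N+1$ queues recursively, up to equality cases. The characterization shows that adding primary traffic can stabilize an unstable network.**

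## I. Introduction

Opportunistic spectrum access is acceptable to a licensed user only if that user is protected. At the network layer, the basic requirement is that the primary queue remain stable. A secondary node that misses a primary transmission interferes with it, but only if the node has a packet to send. The primary's service therefore depends on all the secondary queues, whose service depends in turn on whether the primary is idle.

Most analyses remove this interaction. A single secondary link was studied in [2], and in [4] through a system in which that link sends dummy packets. Fanous and Ephremides [1] found the primary's stable throughput with $N$ secondary links under the SINR model. They kept the secondary queues saturated because of the difficulty of interacting queues. The same assumption is made in later work on cooperation with sensing errors [3]. Saturation gives a sufficient condition for protection, but does not say how much traffic the primary can carry among bursty secondary nodes.

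The theory of interacting random-access queues began with [5] and with the dominant systems of Rao and Ephremides [6]. Szpankowski [7] characterized the stability of slotted ALOHA recursively, through the stationary laws of smaller systems. Borst, Jonckheere and Leskelä [8] extended this to coupled queues whose service rates decrease with the other queue lengths. An approximation that is exact for large ALOHA systems appears in [9]. The criteria of [6]–[8] rely on monotonicity, as does the saturation rule of Baccelli and Foss [10]. Stability of one part of an unstable chain is proved in [11] when the other coordinates tend to infinity. Without monotonicity, a network can be destabilized by growing oscillations [12].

Sensing destroys monotonicity. An active primary silences the nodes that detect it, which can help the nodes that do not. A system in which the primary sends dummy packets therefore need not dominate the real network, as the example in Section VI shows. Secondary backlogs might then build up while the primary is idle and disrupt its later busy periods.

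We prove that this mechanism does not lower the primary's maximum stable throughput (Theorem 1). The threshold is exactly that of the system with a saturated primary, whatever the secondary nodes do in idle slots. The criterion has no exceptions for almost all secondary arrival rates, and has finitely many possible exceptions otherwise. The reason is that a secondary backlog large enough to overload the primary also keeps the primary busy. While the primary is busy, the dynamics are monotone and the backlog is cleared.

Theorem 2 bounds the threshold by finite computations, which converge for almost all secondary rates. Theorem 3 treats the whole network in the symmetric case. With equal normalized loads, it shows that the saturated throughput formula of [1] is an exact stability boundary at low primary load. It also identifies a part of the stability region that the saturated analysis misses.

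Section II gives the model and Section III the stability tools. Section IV analyzes the system with a saturated primary, and Section V proves the main results. Section VI gives a numerical example and Section VII concludes. The proofs of Lemmas 2–4 are in the appendices.

## II. System Model

There is one primary link, indexed by $P$, and a set $\mathcal N=\{1,\dots,N\}$ of secondary links. Time is slotted and buffers are infinite. The arrivals $A_i^t$ are independent Bernoulli variables with means $\lambda_i\in(0,1)$. We write $\boldsymbol\lambda=(\lambda_1,\dots,\lambda_N)$. At the start of slot $t$, the primary holds $Q^t$ packets and secondary node $j$ holds $X_j^t$ packets. The initial state is fixed and arbitrary. A slot is *busy* if $Q^t>0$ and *idle* otherwise.

### A. Channel Model

Let $G_{ki}^t$ be the power that destination $i$ receives from source $k$. When the nodes in $\mathcal T$ transmit, link $i\in\mathcal T$ succeeds if

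$$G_{ii}^t>\beta_i\Big(N_0+\sum_{k\in\mathcal T\setminus\{i\}}G_{ki}^t\Big),$$

where $N_0>0$ and $\beta_i>0$. Fading is Rayleigh and independent over links and slots. The mean gains are arbitrary.

### B. Multiple Access Protocol

The primary transmits in every busy slot. A nonempty secondary node $j$ transmits with probability $q_j$ when it senses the slot idle. Its misdetection and false alarm probabilities are $P_e^{(j)}$ and $P_f^{(j)}$. We assume $q_jP_e^{(j)}>0$, since any other node never transmits in a busy slot.

Let $\xi^t$ collect the fading, sensing and access variables of slot $t$. These are i.i.d. over slots and independent of the arrivals. Let $D_i(x,\xi)\in\{0,1\}$ indicate that node $i$, if it had a packet, would deliver it in a busy slot with secondary backlog $x$. Put $d_i(x)=\mathbf E D_i(x,\xi)$. Then

$$Q^{t+1}=\big(Q^t-D_P(X^t,\xi^t)\big)^++A_P^t\quad\text{in every slot},\tag{1}$$

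$$X_j^{t+1}=\big(X_j^t-D_j(X^t,\xi^t)\big)^++A_j^t\quad\text{in every busy slot}.\tag{2}$$

Theorems 1 and 2 use only the following properties. They therefore also cover other fading laws and correlated sensing errors that satisfy them.

- **(A1)** $D_i(x,\xi)$ is nonincreasing in $x$ and depends on $x$ only through the set of nonempty queues.
- **(A2)** With positive probability, $D_i(0,\xi)=0$ for all $i\in\mathcal N\cup\{P\}$.
- **(A3)** $d_i(x)>0$ for all $i$ and $x$.

Theorem 1 allows an arbitrary *idle rule*. In an idle slot, $X^{t+1}$ may be any nonnegative integer vector with $|X_j^{t+1}-X_j^t|\le1$ for all $j$. The rule may be random and history dependent, but it cannot see future inputs. Formally, the queues are adapted to a filtration $(\mathcal F_t)$, and $(A^t,\xi^t)$ is $\mathcal F_{t+1}$-measurable and independent of $\mathcal F_t$. Random access with false alarms is one such rule.

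In the *symmetric network*, the secondary nodes use random access in all slots and make independent sensing errors. They share the parameters $q$, $P_e$, $P_f<1$ and $\beta$. At each destination, all secondary sources have the same mean received power. Define:

- $I$ as $\beta$ times the ratio of primary to secondary mean power at a secondary destination, assumed equal at all of them;
- $\mu_P^{\max}$ and $g_j$ as the interference-free success probabilities of the primary and of node $j$;
- $1-\kappa$ as the factor by which one secondary transmission multiplies the primary's success probability.

Put $p=qP_e$, $p'=q(1-P_f)$ and $b=\beta/(1+\beta)$. Suppose that $k$ secondary queues are nonempty. As in [1], the primary succeeds with probability $\mu_P^{\max}(1-p\kappa)^k$. A nonempty node $j$ succeeds with probability $g_j\sigma_B(k)$ in a busy slot and $g_j\sigma_I(k)$ in an idle slot, where

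$$\sigma_B(k)=\frac{p(1-pb)^{k-1}}{1+I},\qquad \sigma_I(k)=p'(1-p'b)^{k-1}.\tag{3}$$

The arrival rates may differ, and we call $\rho_j=\lambda_j/g_j$ the normalized load.

## III. Queue Stability

*Definition 1:* A queue $Q^t$ is *stable* if $\lim_{k\to\infty}\sup_t\Pr[Q^t>k]=0$.

This is the definition in [8], called substability in [1], [7]. A limiting distribution cannot be required under an arbitrary idle rule. For an irreducible Markov chain, stability of all queues is equivalent to positive recurrence.

We use the following standard drift bounds [13], [14, Ch. 15]. Throughout, $c$ and $\theta$ denote positive constants that may change from line to line.

*Lemma 1:* Let $U^t\ge0$ be an adapted process with bounded increments and a fixed initial value. Suppose that its conditional drift is at most $-1$ whenever $U^t\ge K$.

(i) For some $\theta$, $\sup_t\mathbf Ee^{\theta U^t}<\infty$.

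(ii) Suppose that $U^t=V(Y^t)$ for an irreducible Markov chain $Y$, that the drift bound holds at every state with $V\ge K$, and that $\{V<K\}$ is finite. Then the first time $\tau\ge1$ at which $Y$ visits a given state satisfies $\mathbf E_ye^{\theta\tau}\le e^{c(1+V(y))}$ for some $c,\theta$ and all $y$.

We also use *flow balance*: a finite nonnegative stationary process with bounded increments has increments of mean zero. This follows by truncating the process at level $m$ and letting $m\to\infty$.

## IV. Saturated Primary Case

In the *saturated-primary system*, the primary sends a dummy packet whenever it is empty, so (1) and (2) hold in all slots. Denote its state by $(W^t,Z^t)$. By (A1), two copies driven by the same inputs preserve the coordinatewise order. The process $Z$ is a Markov chain that does not depend on $\lambda_P$.

We allow infinite queue lengths, which stay infinite. The state space is then compact and countable. The transition operator preserves continuous functions, because the set of nonempty queues is locally constant. Let $S(z)$ be the set of infinite coordinates of $z$. Let $0_S$ be the state equal to $\infty$ on $S$ and to $0$ elsewhere.

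### A. Service Rates

Started from $0_S$, the chain $Z$ is stochastically increasing in time. Hence the following limits exist:

$$r_i(S)=\lim_{t\to\infty}\mathbf E_{0_S}d_i(Z^t),\qquad \mu(S)=r_P(S),\qquad \mu_P^*=\mu(\varnothing).\tag{4}$$

The rate computed in [1] is $\mu(\mathcal N)$. Let $B_S$ be the first time that $W$ reaches zero from the state $(1,0_S)$.

*Lemma 2:* There are sets $C(S)\supseteq S$ such that the following hold for all $i\in\mathcal N\cup\{P\}$.

(i) From every $z$ with $S(z)=S$, almost surely $n^{-1}\sum_{t<n}D_i(Z^t,\xi^t)\to r_i(S)$.

(ii) We have $r_j(S)\le\lambda_j$ for $j\in C(S)\setminus S$, and $r_j(S)\ge\lambda_j$ for $j\in\mathcal N\setminus C(S)$. Moreover, $r_i(C(S))=r_i(S)$.

(iii) As $S$ or $\boldsymbol\lambda$ increases, $r_i(S)$ does not increase and $C(S)$ does not shrink.

(iv) If $S\subseteq T$ and $r_j(T)<\lambda_j$ for all $j\in T\setminus S$, then $r_i(S)=r_i(T)$.

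(v) If $\mu(S)<\lambda_P$, then $\Pr[B_S=\infty]>0$.

*Proof:* See Appendix A.

Let $C^+(S)$ and $C^-(S)$ be the values of $C(S)$ at the rates $\boldsymbol\lambda+\delta\mathbf 1$ and $\boldsymbol\lambda-\delta\mathbf 1$, for all sufficiently small $\delta>0$. By (iii), these sets are well defined and $C^-(S)\subseteq C(S)\subseteq C^+(S)$.

*Definition 2:* The vector $\boldsymbol\lambda$ is *regular* if $C^-(S)=C^+(S)$ for every $S$.

By (iii), the regular vectors form an open set. Along a line parallel to $\mathbf 1$, each $C(S)$ changes at most $N$ times, so the line contains at most $N2^N$ irregular points. Thus almost every $\boldsymbol\lambda$ is regular.

### B. Drift and Busy Periods

*Lemma 3:* Let $T=C^+(S)$.

(i) Start $Z$ with value $\infty$ on $T$ and at most $k$ elsewhere. The first time $\tau\ge1$ at which it visits $0_T$ satisfies $\mathbf Ee^{\theta\tau}\le e^{c(1+k)}$, with $c,\theta$ independent of $k$.

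(ii) Suppose that $\mu(T)>\lambda_P$. There is a function $V_T(w,z)\ge0$ within bounded distance of a linear form in $w$ and $(z_j)_{j\notin T}$ whose coefficients are at least one. Its drift in the saturated-primary system is at most $-1$ whenever it is finite and sufficiently large, whatever the coordinates in $T$ are.

*Proof:* See Appendix B.

For $k\ge1$, let $B_{S,k}$ be the emptying time of $W$ when $W^0=k$ and $Z^0$ equals $\infty$ on $S$ and $k$ elsewhere.

*Lemma 4:*

(i) If $\mu(S)>\lambda_P$, then for every $\varepsilon>0$ there is $c_\varepsilon<\infty$ with $\mathbf EB_{S,k}\le c_\varepsilon e^{\varepsilon k}$ for all $k$.

(ii) If $\mu(S)<\lambda_P$, then the probability that $W$ first empties at time $l$ is at most $ce^{-\theta l}$, uniformly over initial states at least $(1,0_S)$.

(iii) If $\mu(S)\le\lambda_P$ and $\boldsymbol\lambda$ is regular, then $\mathbf EB_S=\infty$.

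*Proof:* See Appendix C.

## V. Bursty Primary Case

### A. Primary Queue Analysis

Let $\mathcal M=\{\mu(S):S\subseteq\mathcal N\}$. This set has at most $2^N$ elements, the largest being $\mu_P^*$.

*Theorem 1:* Assume (A1)–(A3). For every $N$ and every idle rule, the following hold.

(i) For all arrival rates, $Q^t/t\to(\lambda_P-\mu_P^*)^+$ almost surely. Thus the primary's throughput is $\min(\lambda_P,\mu_P^*)$, and it is unstable if $\lambda_P>\mu_P^*$.

(ii) If $\lambda_P<\mu_P^*$ and $\lambda_P\notin\mathcal M$, the primary is stable.

(iii) If $\boldsymbol\lambda$ is regular, the primary is stable if and only if

$$\lambda_P<\mu_P^*.$$

In that case $\sup_t\Pr[Q^t>k]\le ce^{-\theta k}$.

*Proof:* Call $S$ *good* if $\mu(S)>\lambda_P$. Subsets of good sets are good. For an idle slot $s$, let $\ell_s$ be the number of consecutive busy slots that follow it.

During a busy period, the network evolves exactly as the saturated-primary system. While the queues in a set $R$ stay nonempty, they can be replaced by infinite queues. Over such an interval, a busy period is therefore stochastically at least as long as $B_R$.

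*Step 1: Overload.* Let $\lambda_P>\mu_P^*$. Each idle slot is the last one with conditional probability at least $\lambda_P\Pr[B_\varnothing=\infty]>0$. Hence there are finitely many idle slots almost surely. Apply Lemma 2(i) to the saturated-primary continuation from each fixed time. This gives $Q^t/t\to\lambda_P-\mu_P^*$. This step is the indistinguishability argument of [6].

*Step 2: A harmful backlog is rare in idle slots.* Let $\lambda_P<\mu_P^*$ and $\lambda_P\notin\mathcal M$. Define

$$h(x)=\min\{m\in\mathbb Z_+:\{j:x_j>m\}\text{ is good}\}.$$

Since $\varnothing$ is good, $h(x)\le\max_jx_j$. Also, $h(X^t)$ changes by at most one per slot. We claim that

$$\sup_s\Pr[Q^s=0,\ h(X^s)\ge m]\le ce^{-\theta m}.\tag{5}$$

Take $n>\max_jX_j^0$. If $h(X^s)>2n$, then $s>n$ and the set $R=\{j:X_j^{s-n}>n\}$ is not good. Since $\lambda_P\notin\mathcal M$, we have $\mu(R)<\lambda_P$. Condition on a history $\mathcal F_{s-n}$ with such a set $R$. The queues in $R$ stay nonempty throughout $[s-n,s]$.

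Let $u_1<u_2<\cdots$ be the idle slots in this interval, with $u_i=\infty$ when none remain. On $\{u_i<\infty\}$, put $G=u_{i+1}-u_i$. Lemmas 2(v) and 4(ii) give

$$\Pr[G<\infty\mid\mathcal F_{u_i}]\le1-\lambda_P\Pr[B_R=\infty]<1,\qquad \Pr[G=l\mid\mathcal F_{u_i}]\le ce^{-\theta l}.$$

Hence there are $\theta'>0$ and $\eta<1$ such that $\mathbf E[e^{\theta'G};G<\infty\mid\mathcal F_{u_i}]\le\eta$. The corresponding moment of $u_1-(s-n)$ is bounded by Lemma 4(ii). Therefore

$$e^{\theta'n}\Pr[Q^s=0\mid\mathcal F_{s-n}]\le\sum_i\mathbf E\big[e^{\theta'(u_i-s+n)};u_i<\infty\mid\mathcal F_{s-n}\big]\le\frac c{1-\eta}.$$

There are finitely many sets $R$, so (5) follows.

*Step 3: Proof of (ii).* Suppose that slot $s$ is idle and $h(X^s)=m$. Then $X^{s+1}$ is at most $m+1$ outside a good set. By monotonicity and (5), for $l\ge1$,

$$\Pr[Q^s=0,\ \ell_s\ge l]\le\alpha_l:=\sum_{m\ge0}ce^{-\theta m}\sum_{S\text{ good}}\Pr[B_{S,m+1}\ge l].$$

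Lemma 4(i) with $\varepsilon<\theta$ gives $\sum_l\alpha_l<\infty$. It also shows that the first idle slot $u$ is almost surely finite.

If $Q^t>k$ and $s$ is the last idle slot before $t$, then $\ell_s\ge t-s>k$. Consequently,

$$\sup_t\Pr[Q^t>k]\le\Pr[u>k-Q^0]+\sum_{l>k}\alpha_l,$$

which tends to zero. This proves (ii).

Moreover, $\sum_{s\ge1}\alpha_{\lceil\varepsilon s\rceil}<\infty$ for every $\varepsilon>0$. The Borel–Cantelli lemma gives $\ell_s=o(s)$, and hence $Q^t/t\to0$ almost surely.

*Step 4: Proof of (i).* It remains to treat an arbitrary $\lambda_P\le\mu_P^*$. Choose $\lambda'\in(0,\lambda_P)\setminus\mathcal M$ and independently thin the primary arrivals to rate $\lambda'$. Let $Q'$ start from $Q^0$ and obey (1), with the thinned arrivals and the same process $X$.

Then $Q'\le Q$, so (2) holds whenever $Q'>0$. Thus $(Q',X)$ is itself a network with an admissible idle rule, and Step 3 gives $Q'^t/t\to0$. The difference $Q^t-Q'^t$ is at most the number of removed arrivals. Hence $\limsup Q^t/t\le\lambda_P-\lambda'$. Letting $\lambda'\uparrow\lambda_P$ proves (i).

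*Step 5: Sufficiency in (iii).* Let $\boldsymbol\lambda$ be regular and $\lambda_P<\mu_P^*$. For each good $S$, the set $C^+(S)=C(S)$ is good by Lemma 2(ii). Using Lemma 3(ii), define

$$V=\min_{S\text{ good}}V_{C(S)}.$$

The process $V^t=V(Q^t,X^t)$ has increments bounded by a constant $J$, and $Q^t\le V^t+c$. In a busy slot, its drift is at most $-1$ when $V^t$ is large, because this holds for a function attaining the minimum.

We next bound the number of idle slots. If every set is good, set $\psi_k=\infty$. Otherwise, put

$$\psi_k=\lambda_P\min_{R\text{ not good}}\mathbf E\min(B_R,k).$$

Lemma 4(iii) gives $\psi_k\to\infty$. Fix $k\ge1$ with $\psi_k\ge4(J+1)$, and then fix $n\ge4(J+1)k$. Let $n_I$ count the idle slots in $[t,t+n)$.

If $Q^t\ge n$, then $n_I=0$. Suppose instead that $Q^t<n$, and let $R=\{j:X_j^t\ge n\}$. If $R$ is good, then $V^t\le V_{C(R)}(Q^t,X^t)\le cn$. So $R$ is not good when $V^t$ is sufficiently large.

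The queues in $R$ stay nonempty throughout the window. For every idle slot $s$ outside its last $k$ slots, we therefore have $\mathbf E[\min(\ell_s,k)\mid\mathcal F_s]\ge\psi_k$. These truncated busy periods are disjoint and lie in the window. Hence

$$\mathbf E[n_I\mid\mathcal F_t]\le k+n/\psi_k.\tag{6}$$

If $V^t$ is large enough, the busy-slot drift bound holds throughout the window. It follows that

$$\mathbf E[V^{t+n}-V^t\mid\mathcal F_t]\le-n+(J+1)\mathbf E[n_I\mid\mathcal F_t]\le-n/2.$$

Lemma 1(i), applied every $n$ slots, gives the exponential tail.

*Step 6: The boundary.* Let $\boldsymbol\lambda$ be regular and $\lambda_P=\mu_P^*$. Now $R=\varnothing$ is not good, so (6) holds from every state for all $k$ and $n$. The expected number of idle slots in $[0,n)$ is therefore $o(n)$.

By (A3), if $Q^t\le m$, then slot $t+m$ is idle with conditional probability at least $((1-\lambda_P)\min_xd_P(x))^m>0$. Stability would force a positive expected density of idle slots, which is a contradiction. ∎

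With $q_j$ and $P_e^{(j)}$ fixed, the threshold does not depend on the false alarm probabilities. This is immediate for saturated secondary nodes. Here it holds even though false alarms change the secondary backlogs, and hence the interference that the primary sees.

### B. Evaluation of the Threshold

The number $U_m=\mathbf E_0d_P(Z^m)$ is a finite sum. For $m\ge1$, let $L_m$ be the minimum of $\sum_z\nu(z)d_P(z)$ over probability vectors $\nu$ on $\{0,\dots,m\}^N$ that satisfy two sets of linear constraints:

- if $Z^0$ has law $\nu$, then $Z^0$ and $Z^1$ have the same law after coordinatewise truncation at $m-1$;
- $\sum_z\nu(z)d_j(z)\mathbf 1\{z_j>0\}\le\lambda_j$ for every $j\in\mathcal N$.

*Theorem 2:* Under (A1)–(A3), we have $L_m\le\mu_P^*\le U_m$ and $U_m\to\mu_P^*$. If $\boldsymbol\lambda$ is regular, then also $L_m\to\mu_P^*$.

*Proof:* The sequence $U_m$ decreases to $\mu_P^*$ by (4). Let $\bar Z$ be the stationary process of Appendix A for $S=\varnothing$. The law of its truncation at $m$ satisfies the first constraint by stationarity. It satisfies the second by flow balance for $j\notin C(\varnothing)$, and by Lemma 2(ii) otherwise. Thus $L_m\le\mu_P^*$.

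Let $\nu$ be any weak limit point of optimal solutions. The first constraint makes $\nu$ invariant, and the second passes to the limit. Flow balance on the invariant set $\{z_j<\infty\}$ then gives $\int_{\{z_j=\infty\}}(\lambda_j-d_j)\,d\nu\ge0$. Write $\nu_S=\nu\{S(z)=S\}$. By Lemma 2(i), this inequality becomes

$$\sum_{S\ni j}\nu_S\big(\lambda_j-r_j(S)\big)\ge0.\tag{7}$$

For regular $\boldsymbol\lambda$, let $T=C^+(\varnothing)=C(\varnothing)$, and order its complement as in (10) of Appendix B. Apply (7) to $j_1,j_2,\dots$ in turn. At each stage, every remaining set containing $j_l$ has $r_{j_l}(S)>\lambda_{j_l}$, and so has zero mass. Hence $\nu_S>0$ only for $S\subseteq T$, and

$$\int d_P\,d\nu=\sum_S\nu_S\,\mu(S)\ge\mu(T)=\mu_P^*.\qquad∎$$

We now specialize to the symmetric network. Let $\mu_{\rm sat}=\mu_P^{\max}(1-p\kappa)^N$, which is the threshold found in [1].

*Proposition 1:* In the symmetric network, the following hold.

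(i) If $\rho_j>\sigma_B(N)$ for all $j$, then $\boldsymbol\lambda$ is regular and $\mu_P^*=\mu_{\rm sat}$.

(ii) If $\rho_j<\sigma_B(N)$ for all $j$, then $\boldsymbol\lambda$ is regular and

$$\Big(\min_{1\le k\le N}\phi_k\Big)\sum_j\rho_j\le1-\frac{\mu_P^*}{\mu_P^{\max}}\le\Big(\max_{1\le k\le N}\phi_k\Big)\sum_j\rho_j,\qquad \phi_k=\frac{1-(1-p\kappa)^k}{k\sigma_B(k)}.\tag{8}$$

*Proof:* In case (i), Lemma 2(iv) gives $r_i(S)=r_i(\mathcal N)$, so $C(S)=\mathcal N$ for all $S$. In case (ii), $r_j(S)\ge g_j\sigma_B(N)>\lambda_j$, so $C(S)=S$ for all $S$. Both hypotheses are open conditions, which proves regularity.

In case (ii), let $K$ be the stationary number of nonempty queues in $Z$. Flow balance gives $\sum_j\rho_j=\mathbf E[K\sigma_B(K)]$. Since $1-\mu_P^*/\mu_P^{\max}=\mathbf E[1-(1-p\kappa)^K]$, we obtain (8). ∎

For $N=1$, the proposition and monotonicity in $\lambda_1$ give

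$$\mu_P^*=\mu_P^{\max}\big(1-\kappa\min\{qP_e,(1+I)\rho_1\}\big).$$

A better detector therefore leaves the primary's threshold unchanged until $qP_e$ falls below $(1+I)\rho_1$.

### C. Secondary Queues

In the symmetric network, $(Q^t,X^t)$ is an irreducible aperiodic Markov chain. Label the nodes so that $\rho_1\le\dots\le\rho_N$. Let $\sigma$ denote the factor in (3) that applies in the current state.

For $0\le k<N$, let $\mathcal S_k$ be the chain $(Q,X_1,\dots,X_k)$ obtained by saturating nodes $k+1,\dots,N$. Let $s_k$ be the stationary mean of $\sigma$ if $\mathcal S_k$ is positive recurrent, and put $s_k=\infty$ otherwise.

*Theorem 3:* In the symmetric network, the following hold.

(i) If the primary is stable and $\rho_{k+1}<s_k$ for all $0\le k<N$, then the whole network is positive recurrent.

(ii) If $\lambda_P>\mu_P^*$, or if $\rho_{k+1}>s_k$ for some $k$, then the network is transient.

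*Proof:* For (i), let $\nu$ be a limit point of the time-averaged laws of the network in the compactified state space. It is invariant. Since the primary is stable, $Q$ is finite $\nu$-almost surely.

We first show that

$$\nu\{x_i=\infty,\ x_l<\infty\}=0\quad\text{whenever }\rho_i\le\rho_l.\tag{9}$$

Put $u=x_i/g_i-x_l/g_l$. When $u>0$, its drift is $\rho_i-\rho_l-\sigma\mathbf 1\{x_l=0\}$. Let $\chi(u)$ equal $0$ for $u\le0$, equal $u^2/(2m)$ on $[0,m]$, and equal $u-m/2$ for $u\ge m$. Its derivative is $(1/m)$-Lipschitz, so the drift of $\chi(u)$ is at most

$$-\sigma_{\min}\mathbf 1\{x_l=0,\ x_i\ge g_im\}+c/m,$$

where $\sigma_{\min}>0$ is the smallest value in (3). Average over time and use $\chi\ge0$. Letting $m\to\infty$ gives $\nu\{x_l=0,x_i=\infty\}=0$. A finite queue can empty with positive probability, so invariance gives (9).

Next, $X_j^t\ge0$ implies $\int(\rho_j-\sigma\mathbf 1\{x_j>0\})\,d\nu\ge0$. By flow balance, the set $\{x_j<\infty\}$ contributes zero. Hence

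$$\int_{\{x_j=\infty\}}(\rho_j-\sigma)\,d\nu\ge0.$$

Suppose inductively that $x_1,\dots,x_k$ are finite $\nu$-almost surely. If $\nu\{x_{k+1}=\infty\}>0$, then by (9) the conditional law on this event is a stationary law of $\mathcal S_k$. That chain is irreducible, so it is positive recurrent. The last display then gives $\rho_{k+1}\ge s_k$, contrary to the hypothesis. Thus $\nu$ is carried by finite states, which proves (i).

For (ii), the case $\lambda_P>\mu_P^*$ is Theorem 1(i). If $\rho_{k+1}>s_k$, the cumulative net input of every saturated node in $\mathcal S_k$ tends to infinity. Start those nodes from sufficiently large finite backlogs. With positive probability they never empty and their backlogs diverge. ∎

Each $\mathcal S_k$ also satisfies (A1)–(A3) and has success probabilities of the form $g_j\sigma$. Theorems 1 and 3 therefore apply to it, so the criterion is recursive. With equal loads, no recursion is needed.

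*Corollary 1:* In the symmetric network, suppose that $\rho_j=\rho$ for all $j$.

(i) If $\lambda_P<\mu_{\rm sat}$, the network is positive recurrent for $\rho<s_0$ and transient for $\rho>s_0$, where

$$s_0=\Big(1-\frac{\lambda_P}{\mu_{\rm sat}}\Big)\sigma_I(N)+\frac{\lambda_P}{\mu_{\rm sat}}\,\sigma_B(N).$$

(ii) If $\lambda_P\ge\mu_{\rm sat}$ and $\rho\ne\sigma_B(N)$, the network is positive recurrent if and only if $\lambda_P<\mu_P^*$.

*Proof:* By (9), the secondary coordinates are either all finite or all infinite, so only the condition for $k=0$ is needed. The chain $\mathcal S_0$ is positive recurrent exactly when $\lambda_P<\mu_{\rm sat}$, and it is then busy with probability $\lambda_P/\mu_{\rm sat}$. In case (i), the primary is stable by Theorem 1(ii), since $\mu_{\rm sat}=\min\mathcal M$. In case (ii), use Proposition 1 and Theorem 1(iii). ∎

The quantity $g_js_0$ is the saturated secondary throughput computed in [1].

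## VI. Numerical Results

Take $N=10$, $q=1$, $P_e=0.2$, $P_f=0.1$, $\beta=1$, $\kappa=1/2$, $I=1$ and $\rho=0.01$. Then $\sigma_I(10)\approx0.00414$ and $\sigma_B(10)\approx0.03874$. The values $\phi_k$ increase from $1$ to about $1.681$. Proposition 1 gives

$$0.831\,\mu_P^{\max}<\mu_P^*\le0.9\,\mu_P^{\max},\qquad\text{whereas}\qquad\mu_{\rm sat}\approx0.349\,\mu_P^{\max}.$$

Theorem 1 and Corollary 1 yield the following classification.

| $\lambda_P/\mu_P^{\max}$ | Primary queue | Whole network |
|---|---|---|
| at most $0.059$ | stable | transient |
| from $0.060$ to $0.831$ | stable | positive recurrent |
| above $0.9$ | unstable | transient |

The primary can carry more than twice the traffic guaranteed by the saturated analysis.

The first two rows show that additional primary traffic can stabilize the network. The secondary nodes interfere heavily with one another in idle slots, while in busy slots most of them back off. In the first row the real network is transient, although the saturated-primary system is positive recurrent by Lemma 3. Dummy primary packets therefore do not produce a dominant system.

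## VII. Conclusion and Future Work

With Bernoulli arrivals and independent slots, the primary's maximum stable throughput among any number of bursty secondary nodes is its own saturation throughput. This holds without monotonicity of the network, without stability of the secondary queues, and under any idle rule. For symmetric channels, the stability of the entire network is determined up to equality cases.

We have not decided whether a rate in $\mathcal M$ below $\mu_P^*$ can be unstable when $\boldsymbol\lambda$ is irregular, although the primary's throughput equals its arrival rate there. Theorem 2 gives no rate of convergence. The stability of all secondary queues in a general geometry also remains to be characterized.

## Appendix A: Proof of Lemma 2

We use the backward construction of Loynes [15]. Extend the inputs to negative times, and let $Z^{t,s}$ be the state at time $t$ of the chain started from $0_S$ at time $s$. As $s\to-\infty$, it increases to a limit $\bar Z^t$. This limit is stationary and ergodic, solves (2), and satisfies $\mathbf ED_i(\bar Z^0,\xi^0)=r_i(S)$.

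The set of infinite coordinates of $\bar Z^t$ does not change with time. By ergodicity it is deterministic, and we call it $C(S)$. Coupling the arrivals proves (iii).

*Part (i).* For $t\ge m$ we have $Z^{t,t-m}\le Z^{t,0}\le\bar Z^t$. Apply the ergodic theorem to both bounds and let $m\to\infty$. This proves (i) from $0_S$.

Call a slot *blocked* if every queue receives a packet and none is served. By (A2), this has positive probability. After $k$ blocked slots, the chain from $0_S$ equals $k$ outside $S$. The almost sure limit must therefore also hold from that state. Every $z$ with $S(z)=S$ lies between $0_S$ and such a state, which proves (i).

*Part (ii).* For $j\notin S$, unfolding (2) and using (A1) gives

$$\bar Z_j^0\le1+\sup_{n\ge0}\sum_{t=-n}^{-1}\big(A_j^t-D_j(\bar Z^t,\xi^t)\big).$$

The right side is finite if $r_j(S)>\lambda_j$, so then $j\notin C(S)$. If $r_j(S)<\lambda_j$, part (i) gives $Z_j^{t,0}\to\infty$. Since $Z^{t,0}\le\bar Z^t$, we then have $j\in C(S)$.

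Finally, $\bar Z^s\ge0_{C(S)}\ge0_S$ for all $s$. The backward limits for $S$ and $C(S)$ therefore coincide.

*Part (iv).* From $0_T$, the partial sums of $A_j-D_j$ tend to infinity for all $j\in T\setminus S$. For some $k$, they all stay above $-k$ with positive probability. On that event, replacing these infinite initial coordinates by $k$ changes no service variable. The deterministic limits in (i) for $S$ and $T$ are thus equal.

*Part (v).* In the same way, $W$ never empties from $(k,0_S)$ with positive probability when $k$ is large. A state at least this large is reached from $(1,0_S)$ by $k$ blocked slots. ∎

## Appendix B: Proof of Lemma 3

We first order the queues, in the spirit of [7], [8]. We claim that every $T'\supsetneq T$ contains a node $j\notin T$ with $r_j(T')>\lambda_j$.

Suppose not, and raise all secondary rates by a small $\delta$, so that $C(S)=T$. At the new rates, $r_j(T')<\lambda_j+\delta$ for all $j\in T'\setminus T$. Lemma 2(iv) gives $r_j(T)<\lambda_j+\delta$ for these nodes. But Lemma 2(ii) gives $r_j(T)=r_j(S)\ge\lambda_j+\delta$, a contradiction.

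We can therefore list $\mathcal N\setminus T$ as $j_1,j_2,\dots$ so that, for some $\gamma\in(0,1]$,

$$r_{j_l}\big(\mathcal N\setminus\{j_1,\dots,j_{l-1}\}\big)\ge\lambda_{j_l}+\gamma.\tag{10}$$

For part (ii), append $P$ to the list. Since $\mu(T)>\lambda_P$, (10) still holds after decreasing $\gamma$. Choose weights with $\gamma a_l\ge2+\sum_{l'>l}a_{l'}$. Let $L$ be the weighted sum of the listed queues, and put

$$f=\sum_la_l\big(\lambda_{j_l}-d_{j_l}(z)\mathbf 1\{\text{queue }j_l\text{ is nonempty}\}\big).$$

The function $f$ is continuous. It equals the drift of $L$ wherever $L$ is finite.

Consider a state in the compact invariant set $\mathcal K=\{L=\infty\}$, and let $j_l$ be its first infinite listed queue. By (10) and Lemma 2(i),(iii), each earlier queue has a service rate above its arrival rate, and so is $o(t)$. Queue $j_l$ has net input rate at most $-\gamma$. Each later queue has net input rate at most one. Hence

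$$\limsup_{n\to\infty}\frac1n\,\mathbf E\sum_{t<n}f(W^t,Z^t)\le-2.$$

It follows that $\int f\,d\nu\le-2$ for every invariant law $\nu$ on $\mathcal K$.

There is then a single $n$ such that

$$\mathbf E\sum_{t<n}f(W^t,Z^t)\le-n\tag{11}$$

from every state of $\mathcal K$. Otherwise, the time-averaged laws from violating states would have an invariant limit point with $\int f\,d\nu\ge-1$.

The left side of (11) depends only on the initial state truncated at $n$. So (11) holds whenever some listed queue has at least $n$ packets. On $\{L<\infty\}$, define

$$V_T(w,z)=\frac1n\sum_{t<n}\mathbf E_{(w,z)}L(W^t,Z^t).$$

This function is within bounded distance of $L$. Its drift is $n^{-1}(\mathbf EL(W^n,Z^n)-L(w,z))$, which is at most $-1$ when $L$ is large. This proves (ii).

For (i), the case $T=\mathcal N$ is trivial. Otherwise, omit $P$ from the list and use the same construction. The chain on $\{S(z)=T\}$ is irreducible by (A2) and (A3), so Lemma 1(ii) applies. ∎

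## Appendix C: Proof of Lemma 4

Let $T=C^+(S)$. Let $y^m$ be the state in which $W=m$ and $Z$ equals $\infty$ on $S$, $m$ on $T\setminus S$, and $0$ elsewhere. Let $\pi_m$ be the probability, from $(1,0_S)$, of reaching a state at least $y^m$ before $W$ empties. Blocked slots show that $\pi_m>0$.

*Lemma C.1:* If $\mu(T)\le\lambda_P$, then $\pi_m=e^{-o(m)}$.

*Proof:* Raise all $N+1$ arrival rates by a small $\delta$. For $j\in T\setminus S$, Lemma 2(ii) at $\boldsymbol\lambda+(\delta/2)\mathbf 1$ and Lemma 2(iii) show that the new service rate is at most $\lambda_j+\delta/2$. By the same parts, the primary's new service rate is at most the original $\mu(T)$, and hence at most $\lambda_P$.

All these queues therefore grow at rate at least $\delta/2$. By Lemma 2(v), $W$ never empties with positive probability. Put $n=\lceil3m/\delta\rceil$, and let $\mathcal E$ be the event that the state at time $n$ is at least $y^m$ and $W$ has not emptied. For large $m$, its probability at the new rates is at least some $\eta_\delta>0$.

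The likelihood ratio of the arrivals in these $n$ slots has second moment

$$\prod_i\Big(1+\frac{\delta^2}{\lambda_i(1-\lambda_i)}\Big)^n\le e^{c\delta^2n}$$

under the original law, with $c$ independent of $\delta$. The Cauchy–Schwarz inequality gives $\pi_m\ge\Pr[\mathcal E]\ge\eta_\delta^2e^{-c\delta^2n}$. Thus $\limsup_m m^{-1}\log(1/\pi_m)\le3c\delta$. Let $\delta\downarrow0$. ∎

*Part (i).* If $\mu(T)>\lambda_P$, raise the initial coordinates in $T$ to infinity. Lemmas 3(ii) and 1(ii), with Jensen's inequality, give $\mathbf EB_{S,k}=O(k)$.

Now let $\mu(T)\le\lambda_P<\mu(S)$. Loynes' theorem [15] gives a finite stationary queue $\bar W$ driven by $\bar Z$. The stationary chain $(\bar W,\bar Z)$ has a countable state space, so some state with $w\ge1$ has positive mass and is positive recurrent. By (A3), it leads to a state with $w=0$, so its mean emptying time is finite. Monotonicity gives $\mathbf EB_S<\infty$.

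Let $\bar B_m$ be the mean emptying time from $y^m$. The strong Markov property gives $\pi_m\bar B_m\le\mathbf EB_S$. By Lemma C.1, $\bar B_m\le c_\varepsilon e^{\varepsilon m}$ for every $\varepsilon>0$.

Couple the system defining $B_{S,k}$ to a copy of $Z$ started with $\infty$ on $T$ and $k$ elsewhere. Let $\tau$ be the time at which that copy reaches $0_T$. At time $\tau$, the original system is at most $y^{k+\tau}$. Hence

$$\mathbf EB_{S,k}\le\mathbf E\tau+c_\varepsilon e^{\varepsilon k}\,\mathbf Ee^{\varepsilon\tau}.$$

Lemma 3(i) and Jensen's inequality give $\mathbf E\tau=O(k)$ and $\mathbf Ee^{\varepsilon\tau}\le e^{c\varepsilon(1+k)/\theta}$ for $\varepsilon\le\theta$. Since $\varepsilon$ is arbitrary, (i) follows.

*Part (ii).* Choose $m$ so that the mean of $\sum_{t<m}D_P$ from $0_S$ is less than $m\lambda_P$. Resetting $Z$ to $0_S$ every $m$ slots can only increase $D_P$. It also makes the block sums of $A_P-D_P$ i.i.d., bounded, and of positive mean. Emptying at time $l$ requires $\sum_{t<l}(A_P-D_P)<0$, so Hoeffding's inequality gives the bound.

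*Part (iii).* By Lemma 2(v), we may assume $\mu(S)=\lambda_P$. Regularity gives $T=C(S)=C^-(S)$. Thus $\mu(T)=\lambda_P$. Lemma 2(ii),(iii) at slightly smaller rates also gives $r_j(T)<\lambda_j$ for $j\in T\setminus S$.

Run $Z$ from $0_T$ and divide its path into cycles between visits to $0_T$. The cycles are i.i.d., and their lengths have an exponential moment by Lemma 3(i). By Lemma 2(i) and the renewal-reward theorem, the cycle sum of $A_P-D_P$ has mean zero. The cycle sums of $A_j-D_j$ have positive means for $j\in T\setminus S$.

A random walk with zero mean and finite variance stays nonnegative for $t$ steps with probability at least $ct^{-1/2}$ [16, Chs. XII and XVIII]. Apply this to the primary's cycle sums. Take $m=\lceil a\log t\rceil$ with $a$ sufficiently large. By exponential tail bounds, both of the following hold outside an event of probability $O(1/t)$:

- the first $t$ cycles are all shorter than $m/2$;
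- for each $j\in T\setminus S$, all partial sums of its cycle sums exceed $-m/2$.

When these hold and the primary's walk stays nonnegative, the system started from $y^m$ has the same services as the one started from $0_T$ throughout the first $t$ cycles. Its primary stays nonempty during that time. By Lemma C.1 and monotonicity,

$$\Pr[B_S>t]\ge\pi_m\big(ct^{-1/2}-O(1/t)\big)=t^{-1/2-o(1)}.$$

This is not summable, so $\mathbf EB_S=\infty$. ∎
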